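\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{fullpage}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\KL}{\mathrm{KL}}

\title{Dimension-free limits of multi-state survival analysis\\ for finite homogeneous Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much a time-homogeneous multi-state Markov model can improve the estimation of a survival curve inside the follow-up period. Consider any chain on a finite state space, with freely varying transition rates, and any window $[0,\tau]$ on which the event has probability at least $p\le1/2$. We construct a nearby chain with the same transition graph such that no estimator based on $n$ complete trajectories reliably achieves, at both chains, a uniform error below an absolute constant times $p^2\log^{-14}(1/p)\,n^{-1/2}$. This holds for every $n$, for the curve from each starting state, and even if the initial states are chosen adaptively. If censoring is independent and a fixed fraction of the individuals is followed over the window, the Kaplan--Meier estimator or a landmark estimator is therefore optimal at every chain, up to a factor that depends only on $p$ and on this fraction. The proof rests on a lower bound for the relative error at one of two prescribed times, which is sharp up to logarithms. We show that a single prescribed time does not suffice, and we give a version with covariates.
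\end{abstract}

\textit{Some key words :} Survival analysis, multi-state model, first hitting time, Kaplan--Meier estimator, instance optimality.

\section{Introduction}

Clinical records usually contain more than a time of death. Relapses, complications and recoveries are dated as well, and multi-state models describe them as the transitions of a Markov process \cite{And02}. One reason for fitting such a model is the hope of a more precise survival curve. Time homogeneity reinforces this hope, because every passage through a state then informs the same parameters, and one patient may contribute a very large number of passages. The Kaplan--Meier estimator and landmark methods \cite{Hou07} discard this information. Their loss of efficiency has been computed for particular parametric families \cite{Mil83} and for models with one intermediate event \cite{Lag77,Fin94}. Recent works describe how intermediate states recover information lost to censoring \cite{Mao26,Muk26}.

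The same hope motivates temporal-consistent survival analysis, introduced by Maystre and Russo \cite{May22}. Escobar-Bach, Popier and Sahin \cite{EPS26} carried the method to continuous time, with covariates and cured individuals, and obtained risk bounds whose constants depend on the chain. How much the method can gain over the direct one is a question shared with reinforcement learning. For expected cumulative rewards, Cheikhi and Russo \cite{Che23} found the exact asymptotic gain, and Cheng and Weare \cite{Che24} showed that it can be exponential in the number of states for rare events. For whole distributions, sample complexities are known in the worst case over discounted models \cite{Zha23,Row24}. A worst-case lower bound, however, leaves open whether some rich state space makes the survival curve far easier to estimate. The analysis of means does not settle this either. The hitting time is an additive functional of the path, hence a score of the model once centered, whereas the indicator of survival is not. The obvious perturbation, which multiplies all rates by one factor, has Fisher information equal to the expected number of jumps, and this can be arbitrarily large.\\

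\noindent
In this article, we show that no finite state space has this effect when the rates are free parameters and the event is not rare. Every chain admits a homogeneous perturbation which is hard to detect from any initial state and which moves the survival curve on $[0,\tau]$ by an amount bounded below in terms of the event probability alone. This gives a lower bound at every chain and every sample size, in the two-point sense of \cite{Don91,Cai15}. Under independent censoring, estimators that ignore the Markov structure attain it up to a factor depending on two numbers: the probability of the event, and the probability that an individual is observed over the window from the state of interest. Hence a large gain over the window requires rare events, heavy censoring or a rarely visited landmark state. To our knowledge, no finite-sample lower bound of this kind was available for the uniform error.

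The main idea is to make the chain tell the time. On the event of an early death, the elapsed time plus a low quantile of the remaining lifetime stays, with high probability, in a short interval. The elapsed time can then be replaced by a function of the state, which turns a time-dependent perturbation into a homogeneous one. The error is controlled with classical tools: the self-normalized supermartingale of Bercu and Touati \cite{Ber08} and energy estimates for martingales of bounded mean oscillation \cite{Kaz94}.\\

\noindent
Section \ref{sec:model} describes the model and states the main results. Section \ref{sec:kernel} adds covariates. Section \ref{sec:examples} gives examples which delimit what can be improved. The proofs are collected in Section \ref{sec:proof}.

\section{Model description and inference}\label{sec:model}

\subsection{Model}

Let $X$ be a continuous-time Markov chain on a finite set $\mathcal X$, with rates $q(x,y)\ge0$ for $x\ne y$. Let $A\subset\mathcal X$ be the terminal set and
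\[
T=\inf\{t\ge0:X_t\in A\}.
\]
We write $B$ for the set of non-terminal states from which $A$ can be reached, and $\zeta$ for the first exit time from $B$. Thus $T=\zeta$ if $X_\zeta\in A$, and otherwise $T=+\infty$ and the individual is cured. An \emph{edge} is a pair $(x,y)$ with $x\in B$ and $q(x,y)>0$. We denote by $\P_x$ the law of the path started at $x$ and stopped at $T$. We fix any state $o\in B$ and wish to estimate the continuous function
\[
F(t)=\P_o(T\le t).
\]

In a \emph{study of size $n$}, individuals $1,\dots,n$ are enrolled in turn. The initial state of each may be chosen by any randomized rule that depends on the earlier paths, and the whole path is recorded. Estimators may use independent randomization. Lower bounds for such studies therefore also apply to independently censored paths, to panel data and to the records of \cite{EPS26}, in which only the states and the total duration are kept.\\

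\noindent
\textbf{Notation} : For a real or complex function $\phi$ on the edges, we write $q\phi(x)=\sum_yq(x,y)\phi(x,y)$. Sums over $s$ run over the jump times of $X$. The Kullback--Leibler divergence is denoted by $\KL$.

\subsection{Temporal consistency}

To each function $\phi$ on the edges we associate the martingale
\[
U^\phi_t=\sum_{s\le t\wedge\zeta}\phi(X_{s-},X_s)-\int_0^{t\wedge\zeta}q\phi(X_s)\,ds,\qquad U^\phi=U^\phi_\inf,
\]
where $U^\phi_\inf$ stands for its terminal value, reached at time $\zeta$. It satisfies $\E_x|U^\phi|^2=\E_x\sum_{s\le\zeta}|\phi|^2(X_{s-},X_s)$. For real $\phi$, the variable $U^\phi$ is the score at $\epsilon=0$ of the homogeneous chains with rates $q^\epsilon=q(1+\epsilon\phi)$. Their laws are denoted by $\P^\epsilon_x$, and $F^\epsilon(t)=\P^\epsilon_o(T\le t)$. We restrict attention to the perturbations on which no trajectory is very informative,
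\[
\mathcal S=\Big\{\phi\text{ real}:\ |\phi|\le1,\ \max_{x\in B}\E_x(U^\phi)^2\le1\Big\}.
\]
This set is compact and symmetric. When $F(t)>0$, we define the \emph{relative sensitivity}
\[
\rho(t)=\max_{\phi\in\mathcal S}\E_o[U^\phi\mid T\le t]=\max_{\phi\in\mathcal S}\frac{d}{d\epsilon}\log F^\epsilon(t)\Big|_{\epsilon=0}.
\]

To interpret $\rho$, suppose that the initial states are i.i.d.\ with law $\nu$ and that every state of $B$ can be visited. The temporal-consistent estimator solves the backward equations with the maximum likelihood rates \cite{Alb62}. By the delta method, its asymptotic variance at $t$ is the Cram\'er--Rao bound
\begin{equation}\label{eq:CR}
\sup_{\phi\ne0}\frac{\E_o[U^\phi;T\le t]^2}{\E_\nu(U^\phi)^2}\ \ge\ F(t)^2\rho(t)^2 ,
\end{equation}
where $\phi$ is real. The following statement is a non-asymptotic counterpart.

\begin{prop}\label{prop:perturb}
Let $F(t)>0$ and let $\phi\in\mathcal S$ attain $\rho(t)$. For all $0\le\epsilon,\epsilon'\le(\rho(t)\wedge1)/16$,
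\[
\max_{x\in\mathcal X}\KL(\P_x\,\|\,\P_x^\epsilon)\le\epsilon^2,\qquad
F^\epsilon(t)\ge F(t)\Big(1+\frac{\epsilon\rho(t)}2\Big),\qquad
\|F^\epsilon-F^{\epsilon'}\|_\infty\le8|\epsilon-\epsilon'|.
\]
\end{prop}

\noindent
Everything thus depends on a lower bound for $\rho$. At one given quantile there is none (Proposition \ref{prop:address}). Our main inequality shows that two suitably separated quantiles cannot both be insensitive.

\begin{theorem}\label{th:twotimes}
There is an absolute constant $c>0$ with the following property. For every finite chain, every $o\in B$, every $p\in(0,1/2]$ and all $t_1,t_2$ such that
\[
F(t_1)=\frac{c\,p^2}{\log^8(1/p)}\qquad\text{and}\qquad F(t_2)=p,
\]
we have $t_1<t_2$ and
\[
\max\{\rho(t_1),\rho(t_2)\}\ge\frac{c}{\log^3(1/p)} .
\]
\end{theorem}

\noindent
For the exponential law $\rho<1$ everywhere, so the lower bound is sharp up to the logarithmic factor and the constant. To state the statistical consequence, put
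\[
b(p)=\frac{c^3p^2}{64\log^{14}(1/p)},\qquad \varepsilon_n=1\wedge\sqrt{\frac{\log(1/\gamma)}n}.
\]

\begin{theorem}\label{th:lower}
Let $q$ be any finite chain, $o\in B$, $p\in(0,1/2]$ and $\tau$ such that $F(\tau)\ge p$. Let $n\ge1$ and $0<\gamma\le1/8$. There is a chain $q'$ with $|q'(x,y)-q(x,y)|\le\varepsilon_nq(x,y)/16$ for all $x\ne y$ such that the following holds in every study of size $n$.
\begin{enumerate}
\item[(i)] Under $q$ or under $q'$, any given estimator of $F$ has uniform error on $[0,\tau]$ at least $b(p)\varepsilon_n$, with probability greater than $\gamma$.
\item[(ii)] Any confidence band on $[0,\tau]$ with coverage at least $1-\gamma$ under both $q$ and $q'$ has maximal width at least $2b(p)\varepsilon_n$, with probability at least $1/2$ under $q$.
\end{enumerate}
\end{theorem}

\noindent
Part (ii) concerns the width at the chain $q$ itself. There is no favorable chain at which a valid band becomes narrow. We now compare with estimators that use no transition rates.

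\begin{cor}\label{cor:KM}
In the setting of Theorem \ref{th:lower}, suppose that the individuals are i.i.d., with censoring times independent of their paths. Let $g>0$ be the probability that an individual enters $o$ (or starts there) with more than $\tau$ units of follow-up left. There is an absolute constant $C$ such that each of the following holds with probability at least $1-\gamma$.
\begin{enumerate}
\item[(i)] The landmark estimator, that is, the empirical distribution function of the residual lifetimes of these individuals at their first entry into $o$, has uniform error on $[0,\tau]$ at most $C\varepsilon_n/\sqrt g$.
\item[(ii)] If all individuals start at $o$, the Kaplan--Meier estimator has uniform error on $[0,\tau]$ at most $C\varepsilon_n/g$.
\end{enumerate}
These errors exceed the lower bound of Theorem \ref{th:lower} by a factor that depends only on $p$ and $g$.
\end{cor}

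The model of \cite{EPS26} carries a further constraint. All states share one jump rate, and the jump matrix $P$ may have recorded self-transitions.

\begin{cor}\label{cor:common}
If $P(x,x)\ge1/2$ for all $x\in B$, Theorem \ref{th:lower} remains true within this model, with an alternative having the same common rate.
\end{cor}

\begin{rem}
Some such condition is needed there. If $o$ always jumps to $A$, then $F$ is a function of the common rate, which can be learned to any precision from one individual who stays very long in another state.
\end{rem}

\begin{rem}
Our value of $c$ is very small and is not meant for numerical use. We also do not determine the best power of $p$ in Theorem \ref{th:lower}: it lies between $1$ (Section \ref{sec:examples}) and $2$.
\end{rem}

\subsection{Absorbing set and cure rate}

The delicate case in Theorem \ref{th:twotimes} is that of a sharply concentrated hitting time, which large state spaces can produce. When some individuals are cured or live much longer than $t$, one time suffices and the constants are explicit.

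\begin{prop}\label{prop:cure}
For every finite chain and every $t>0$,
\[
\rho(t)\ \ge\ \sup_{u>0}\Big\{1-\E_oe^{-uT}-u\,\E_o[T\mid T\le t]\Big\}\ \ge\ \max\Big\{\P_o(T=+\infty),\ \frac{(1-F(2t))^2}8\Big\}.
\]
\end{prop}

\noindent
By \eqref{eq:CR}, the asymptotic relative standard error of the temporal-consistent estimator is therefore at least the cure rate divided by $\sqrt n$, at every time. The first inequality also gives $\liminf_{t\to0}\rho(t)\ge1$, with equality for the exponential law.

\section{Kernel based approach}\label{sec:kernel}

Let now $n$ i.i.d.\ individuals start at $o$ with a covariate $Z\in\mathbb R^d$, and move with rates $q_Z$. We write $F_z$ for the conditional distribution function of $T$. Fix $z$ and assume that the density of $Z$ lies between $f_->0$ and $f_+$ on the unit ball centered at $z$, whose volume is $v_d$. The censoring time is independent of $(Z,X)$ and exceeds $\tau$ with probability $g>0$.

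Given a baseline chain $q$ and $0<\alpha\le1$, let $\mathcal H(q)$ be the set of families $(q_{z'})$ with the same transition graph as $q$ which satisfy the following condition.

\paragraph{Assumption $(\mathcal H)$ :} For each edge, $z'\mapsto q_{z'}(x,y)/q(x,y)$ takes values in $[1/2,3/2]$. These functions, and the functions $z'\mapsto F_{z'}(t)$ for $t\le\tau$, are $\alpha$-H\"older with constant $1$.\\

\noindent
Let $h=n^{-1/(2\alpha+d)}$. Let $\widetilde F_{n,z}$ be the empirical distribution function on $[0,\tau]$ of the individuals with $\|Z-z\|\le h$ whose censoring time exceeds $\tau$, and let it be zero if there are none. This uniform-kernel estimator ignores all intermediate states.

\begin{theorem}\label{th:kernel}
For every finite baseline chain $q$ with $F(\tau)\ge p$, where $p\in(0,1/2]$, and every $n\ge1$,
\[
\frac{b(p)}4(1+nv_df_+)^{-\frac\alpha{2\alpha+d}}\le\inf_{\widehat F}\sup_{\mathcal H(q)}\E\Big[\sup_{t\le\tau}|\widehat F(t)-F_z(t)|\Big]\le\Big(1+\frac2{\sqrt{gv_df_-}}\Big)n^{-\frac\alpha{2\alpha+d}} .
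\]
The upper bound is achieved by $\widetilde F_{n,z}$. The lower bound holds even for estimators that observe the uncensored paths.
\end{theorem}

\noindent
The rate is the usual one. The point is that the lower bound holds around each baseline, with a constant that does not deteriorate with its size or its rates.

\section{Examples}\label{sec:examples}

Take first $B=\{o\}$ and $T$ exponential with mean $1$. Then $\rho(t)=1-\E[T\mid T\le t]<1$, and the bound \eqref{eq:CR} equals $t^2e^{-2t}\le F(t)^2$. Thus $b(p)$ cannot be replaced by a quantity of larger order than $p$. As the empirical variance is $F(t)(1-F(t))$, the gain is unbounded when $p\to0$. If $\tau=1$ and a fraction $1-g$ of the individuals is censored at time $1/2$, the asymptotic variance of the Kaplan--Meier estimator at $\tau$ is of order $1/g$, while that of the maximum likelihood estimator stays bounded. The factor in Corollary \ref{cor:KM} must therefore depend on both $p$ and $g$.

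The second example explains why Theorem \ref{th:twotimes} involves two times. It adapts the address function of Boolean analysis \cite{ODo14}. Many coins are tossed, and only the last one, whose rank is random, decides on which side of the median $T$ falls.

\begin{prop}\label{prop:address}
For every $m\ge1$ there is a finite acyclic chain without cure whose median $t$ satisfies $\rho(t)\le5/\sqrt m$. For individuals started at $o$, the temporal-consistent estimator of $F(t)$ has asymptotic variance at most $6/m$, against $1/4$ for the empirical estimator.
\end{prop}

\begin{thebibliography}{99}
\bibitem{Alb62} A.~Albert. Estimating the infinitesimal generator of a continuous time, finite state Markov process. {\em Ann. Math. Statist.}, 33:727--753, 1962.
\bibitem{And02} P.~K. Andersen and N.~Keiding. Multi-state models for event history analysis. {\em Stat. Methods Med. Res.}, 11:91--115, 2002.
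\bibitem{Ber08} B.~Bercu and A.~Touati. Exponential inequalities for self-normalized martingales with applications. {\em Ann. Appl. Probab.}, 18:1848--1869, 2008.
\bibitem{Bit99} D.~Bitouz\'e, B.~Laurent, and P.~Massart. A Dvoretzky--Kiefer--Wolfowitz type inequality for the Kaplan--Meier estimator. {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 35:735--763, 1999.
\bibitem{Cai15} T.~T. Cai and M.~G. Low. A framework for estimation of convex functions. {\em Statist. Sinica}, 25:423--456, 2015.
\bibitem{Che23} D.~Cheikhi and D.~Russo. On the statistical benefits of temporal difference learning. arXiv:2301.13289, 2023.
\bibitem{Che24} X.~Cheng and J.~Weare. The surprising efficiency of temporal difference learning for rare event prediction. arXiv:2405.17638, 2024.
\bibitem{Don91} D.~L. Donoho and R.~C. Liu. Geometrizing rates of convergence, II. {\em Ann. Statist.}, 19:633--667, 1991.
\bibitem{EPS26} M.~Escobar-Bach, A.~Popier, and M.~Sahin. Multi-state model with temporal-consistent survival analysis for homogeneous Markov chains. arXiv:2605.18358, 2026.
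\bibitem{Fin94} D.~M. Finkelstein and D.~A. Schoenfeld. Analysing survival in the presence of an auxiliary variable. {\em Stat. Med.}, 13:1747--1754, 1994.
\bibitem{Kaz94} N.~Kazamaki. {\em Continuous Exponential Martingales and BMO}. Lecture Notes in Mathematics 1579. Springer, 1994.
\bibitem{Lag77} S.~W. Lagakos. Using auxiliary variables for improved estimates of survival time. {\em Biometrics}, 33:399--404, 1977.
\bibitem{Mao26} L.~Mao. Aalen--Johansen as an augmented IPCW estimator. arXiv:2611.32026, 2026.
\bibitem{Mas90} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. {\em Ann. Probab.}, 18:1269--1283, 1990.
\bibitem{May22} L.~Maystre and D.~Russo. Temporally-consistent survival analysis. In {\em Advances in Neural Information Processing Systems}, volume~35, pages 10671--10683, 2022.
\bibitem{Mil83} R.~G. Miller. What price Kaplan--Meier? {\em Biometrics}, 39:1077--1081, 1983.
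\bibitem{Muk26} Y.~Mukhin, T.~Oprea, A.~Anderer, C.~L. Yu, and J.~Bradic. Surrogate-powered causal inference with censored outcomes. arXiv:2610.05486, 2026.
\bibitem{ODo14} R.~O'Donnell. {\em Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{Row24} M.~Rowland, L.~K. Wenliang, R.~Munos, C.~Lyle, Y.~Tang, and W.~Dabney. Near-minimax-optimal distributional reinforcement learning with a generative model. arXiv:2402.07598, 2024.
\bibitem{Hou07} H.~C. van Houwelingen. Dynamic prediction by landmarking in event history analysis. {\em Scand. J. Statist.}, 34:70--85, 2007.
\bibitem{Zha23} L.~Zhang, Y.~Peng, J.~Liang, W.~Yang, and Z.~Zhang. Estimation and inference in distributional reinforcement learning. arXiv:2309.17262, 2023.
\end{thebibliography}

\section{Proof}\label{sec:proof}

We write $\P=\P_o$ and $\E=\E_o$, and we recall that $U^\phi=U^\phi_\zeta$. Since $B$ is finite and can be left from each of its states, $\zeta$ and the number of jumps before $\zeta$ have moments of all orders. All stochastic integrals are pathwise Stieltjes integrals.

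\subsection{Technical lemmas}

For a complex function $\phi$ on the edges, let
\[
\Gamma^\phi=\sum_{s\le\zeta}|\phi|^2(X_{s-},X_s)+\int_0^\zeta q|\phi|^2(X_s)\,ds,\qquad\text{so that}\qquad\E_x\Gamma^\phi=2\E_x|U^\phi|^2 .
\]
Once centered, this quadratic variation is itself a score. Conditioning on an insensitive event therefore barely increases it.

\begin{lem}\label{lem:qv}
If $|\phi|\le2$ and $\max_x\E_x|U^\phi|^2\le1$, then $\E[\Gamma^\phi\mid T\le t]\le2\E|U^\phi|^2+6\rho(t)$.
\end{lem}

\begin{proof}
Let $G(x)=\E_x\Gamma^\phi\in[0,2]$, which vanishes outside $B$. Let $\chi(x,y)=|\phi(x,y)|^2+G(y)-G(x)$, so that $|\chi|\le6$. Conditioning on the first jump gives $q\chi=-q|\phi|^2$ on $B$, and hence $U^\chi=\Gamma^\phi-G(X_0)$. If $\Gamma_s$ is the part of $\Gamma^\phi$ accumulated by time $s$, then
\[
(\Gamma^\phi)^2=\sum_{s\le\zeta}(\Gamma_s-\Gamma_{s-})^2+2\int_0^\zeta(\Gamma^\phi-\Gamma_s)\,d\Gamma_s .
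\]
The jumps are at most $4$. By the Markov property, $\Gamma^\phi-\Gamma_s$ may be replaced by $G(X_s)\le2$ under the expectation. Thus $\E_x(U^\chi)^2\le\E_x(\Gamma^\phi)^2\le8G(x)\le16$. It follows that $\chi/6\in\mathcal S$, so $\E[U^\chi\mid T\le t]\le6\rho(t)$.
\end{proof}

\begin{lem}\label{lem:entropy}
Let $H$ be a complex predictable process with $|H|\le\eta$, and let $N$ be the real or the imaginary part of $\int_0^\zeta H_s\,dU^\phi_s$. For every event $E$ of positive probability,
\[
|\E[N;E]|\le\eta\sqrt{2\,\P(E)\log(1/\P(E))\;\E[\Gamma^\phi;E]} .
\]
\end{lem}

\begin{proof}
Replacing $H$ by $-iH$ if necessary, we consider the real part. For $\theta\in\mathbb R$, let $u_s(x,y)=\theta\,\mathrm{Re}(H_s\phi(x,y))$ and $k_s=u_s+u_s^2/2\ge-1/2$. The variable
\[
\prod_{s\le\zeta}\big(1+k_s(X_{s-},X_s)\big)\exp\Big(-\int_0^\zeta qk_s(X_s)\,ds\Big)
\]
is the terminal value of a positive local martingale started at $1$. Since $1+u+u^2/2\ge e^{u-u^2/2}$ for all real $u$, we get $\E\exp(\theta N-\theta^2\eta^2\Gamma^\phi/2)\le1$, as in \cite{Ber08}. Jensen's inequality under $\P(\cdot\mid E)$ yields
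\[
\theta\,\E[N\mid E]\le\log(1/\P(E))+\theta^2\eta^2\,\E[\Gamma^\phi\mid E]/2 ,
\]
and it remains to optimize over $\theta$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:perturb}}

The likelihood ratio $L^\epsilon=d\P^\epsilon_x/d\P_x$ satisfies
\[
\log L^\epsilon=\sum_{s\le\zeta}\log\big(1+\epsilon\phi(X_{s-},X_s)\big)-\epsilon\int_0^\zeta q\phi(X_s)\,ds\ \ge\ \epsilon U^\phi-\epsilon^2\sum_{s\le\zeta}\phi^2(X_{s-},X_s),
\]
because $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. Taking expectations gives the first claim. By Jensen's inequality and Lemma \ref{lem:qv},
\[
\log\frac{F^\epsilon(t)}{F(t)}=\log\E[L^\epsilon\mid T\le t]\ge\epsilon\rho(t)-\epsilon^2(2+6\rho(t))\ge\frac{\epsilon\rho(t)}2 ,
\]
which gives the second.

For the third, equip square-integrable martingales with the $L^2$ norm of their terminal value, and let $JN=\int_0^\cdot N_{s-}\,dU^\phi_s$. Apply the strong Markov property at the first time when $N^2$ exceeds $u$, and use $\phi\in\mathcal S$. This gives
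\[
\|JN\|^2=\int_0^\infty\E\Big[\int_0^\zeta\ind_{\{N_{s-}^2>u\}}\,q\phi^2(X_s)\,ds\Big]du\le\int_0^\infty\P\big(\sup_sN_s^2>u\big)du\le4\|N\|^2,
\]
by Doob's inequality. The likelihood ratio process is the unique solution of $L=1+\epsilon JL$, so it equals $\sum_{k\ge0}\epsilon^kJ^k1$. For $\epsilon,\epsilon'\le1/4$ we obtain
\[
\|F^\epsilon-F^{\epsilon'}\|_\infty\le\|L^\epsilon-L^{\epsilon'}\|\le|\epsilon-\epsilon'|\sum_{k\ge1}k\,4^{1-k}2^k=8|\epsilon-\epsilon'| .
\]

\subsection{Proof of Theorem \ref{th:twotimes}}

Put $a=F(t_1)$, $\lambda=\log(1/a)$ and $\ell=\log(1/p)>1/2$. Then $a\le256cp^2$, and $\lambda\le K\ell$ with $K=2\log(1/c)+10$. We fix $c\in(0,1)$ so small that $cK^8\le10^{-28}$. Then $a<p$, $\lambda\ge1$, $2\sqrt a\le1/e$ and $a\lambda^8\le10^{-28}p^2$. It is enough to prove that
\begin{equation}\label{eq:goal}
\max\{\rho_1,\rho_2\}\ge10^{-10}\lambda^{-3},\qquad\text{where }\rho_j=\rho(t_j).
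\end{equation}
We shall use the parameters
\[
\kappa=10^{-6}\lambda^{-2},\qquad\beta=2\sqrt a/p\le\kappa^2/16 .
\]
A change of time unit does not affect $\rho_1$ and $\rho_2$, so we assume that $t_2-t_1=1$. We put $W=T-t_2$. On $\{T=+\infty\}$, the quantities $e^{i\omega W}$, $\cos\omega W$ and $\sin\omega W$ are set to zero.

\paragraph{A family of scores.}
For $x\in B$, let $F_x(u)=\P_x(T\le u)$ and
\[
v(x)=t_2\wedge\inf\{u:F_x(u)\ge\sqrt a\},\qquad D_s=s+v(X_s)-t_2\quad(s<\zeta).
\]
For $\omega>0$, let $\varphi(x)=\E_x[e^{i\omega T};T<\infty]$ and
\[
\phi_\omega(x,y)=e^{-i\omega v(x)}\big(\varphi(y)-\varphi(x)\big),\qquad\psi(\omega)=1-\E\cos\omega W .
\]
The backward equation reads $\sum_yq(x,y)(\varphi(y)-\varphi(x))=-i\omega\varphi(x)$ on $B$. It shows that $e^{i\omega(s-t_2)}\varphi(X_s)$, stopped at $\zeta$, is its initial value plus the compensated sum of its jumps. Hence
\begin{equation}\label{eq:rep}
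e^{i\omega W}-\E e^{i\omega W}=\int_0^\zeta e^{i\omega D_{s-}}\,dU_s^{\phi_\omega},
\end{equation}
and likewise from any initial state. The integrand has modulus one, so $\E_x|U^{\phi_\omega}|^2\le1-|\varphi(x)|^2\le1$. Also $|\phi_\omega|\le2$, and therefore the real and imaginary parts of $\phi_\omega/2$ belong to $\mathcal S$. Since $1-|\varphi(o)|^2\le2(1-|\varphi(o)|)\le2\psi(\omega)$, Lemma \ref{lem:qv} gives
\begin{equation}\label{eq:qv}
\E[\Gamma^{\phi_\omega}\mid T\le t_j]\le4\psi(\omega)+6\rho_j,\qquad j=1,2 .
\end{equation}

\paragraph{If $t_1$ is insensitive, then $T$ is dispersed.}
Apply Lemma \ref{lem:entropy} to the real part of \eqref{eq:rep} and to the event $\{T\le t_1\}=\{W\le-1\}$. By \eqref{eq:qv},
\[
1-\psi(\omega)-\E[\cos\omega W\mid W\le-1]\le\sqrt{2\lambda\,(4\psi(\omega)+6\rho_1)} .
\]
We average over $\omega$ with the standard exponential law. The average of $\cos\omega w$ is $1/(1+w^2)$, which is at most $1/2$ for $w\le-1$. Let $\bar\psi=1-\E[1/(1+W^2)]$ be the average of $\psi$. By concavity of the square root,
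\[
\tfrac12\le\bar\psi+\sqrt{2\lambda\,(4\bar\psi+6\rho_1)} .
\]
As $0.01+\sqrt{0.2}<1/2$, at least one of $\rho_1$ and $\bar\psi$ is not smaller than $1/(100\lambda)$. In the first case \eqref{eq:goal} holds. From now on we assume that $\bar\psi\ge1/(100\lambda)$, and hence
\begin{equation}\label{eq:disp}
\Delta:=\E\big[\kappa|W|\wedge1\big]\ge\kappa\bar\psi\ge\frac\kappa{100\lambda}=10^4\kappa^2\lambda .
\end{equation}

\paragraph{Given $T\le t_2$, the state determines the time.}
Let $E=\{T\le t_2\}$ and $\Omega=\{D_s\in[-1,0]\text{ for all }s<\zeta\}$. For $j=1,2$, let $Y^j_s$ be the conditional probability of $\{T\le t_j\}$ given the path up to time $s$. This bounded martingale equals $F_{X_s}(t_j-s)$ for $s<\zeta$.

If $D_s>0$, then $v(X_s)>t_2-s$, and so $Y^2_s<\sqrt a$. If $D_s<-1$, then $v(X_s)<t_1-s<t_2$, and so $Y^1_s\ge\sqrt a$. By optional stopping,
\begin{equation}\label{eq:tube}
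\P(E\setminus\Omega)\le\P\big(E,\ \inf_sY^2_s<\sqrt a\big)+\P\big(\sup_sY^1_s\ge\sqrt a\big)\le\sqrt a+\frac a{\sqrt a}=\beta p .
\end{equation}

\paragraph{Comparison of the characteristic functions.}
We split the right-hand side of \eqref{eq:rep} as
\[
U^{\phi_\omega}+\int_0^\zeta(e^{i\omega D_{s-}}-1)\ind_{\{D_{s-}\in[-1,0]\}}\,dU^{\phi_\omega}_s+\int_0^\zeta(e^{i\omega D_{s-}}-1)\ind_{\{D_{s-}\notin[-1,0]\}}\,dU^{\phi_\omega}_s .
\]
Put $R(\omega)=\sqrt{2\lambda(4\psi(\omega)+6\rho_2)}$. We bound in absolute value the conditional expectation, given $E$, of the real or the imaginary part of each term.

The first term contributes at most $2\rho_2$, by definition of $\rho$. In the second, the integrand is bounded by $\omega$. Lemma \ref{lem:entropy}, \eqref{eq:qv} and $\log(1/p)\le\lambda$ show that it contributes at most $\omega R(\omega)$. The third term vanishes on $\Omega$, so we apply Lemma \ref{lem:entropy} to $E\setminus\Omega$ with $\eta=2$. The function $u\log(1/u)$ increases on $(0,1/e]$, and $a\le\beta p\le1/e$. By \eqref{eq:tube}, this term contributes at most
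\[
\frac2p\sqrt{2\beta p\lambda\,\E[\Gamma^{\phi_\omega};E]}\le2\sqrt\beta\,R(\omega)\le\frac\kappa2R(\omega).
\]
With $f_\omega(w)=1-\cos\omega w+\sin\omega w$, we conclude that
\[
\E f_\omega(W)-\E[f_\omega(W)\mid E]\le4\rho_2+2(\omega+\kappa/2)R(\omega).
\]
We now average over $\omega$ with the exponential law of mean $\kappa$. The average of $f_\omega(w)$ is $f(\kappa w)$, where
\[
f(u)=\frac{u+u^2}{1+u^2},\qquad f(+\infty)=1 .
\]
The average of $\psi$ is $1-\E[1/(1+\kappa^2W^2)]\le\Delta$, and that of $(\omega+\kappa/2)^2$ is at most $4\kappa^2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:upper}
\E f(\kappa W)-\E[f(\kappa W)\mid E]\le4\rho_2+4\kappa\sqrt{2\lambda\,(4\Delta+6\rho_2)} .
\end{equation}

\paragraph{Conclusion.}
The left-hand side of \eqref{eq:upper} equals
\[
\E[f(\kappa W);W>0]-\frac{1-p}p\,\E[f(\kappa W);W\le0].
\]
We have $f(u)\ge u\wedge1$ for $u\ge0$, $f(u)\le u/2$ for $-\kappa\le u\le0$, and $f(u)\le1$ for all $u\le0$. Moreover $(1-p)/p\ge1$ and $\P(W\le-1)=a$. The last display is therefore at least
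\[
\frac{\Delta-a}2-\frac ap\ \ge\ \frac\Delta2-\beta^2\ \ge\ \frac\Delta2-\kappa^2\ \ge\ 0.49\,\Delta,
\]
where we used \eqref{eq:disp}. If $\rho_2\le\Delta/12$, then by \eqref{eq:disp} again the right-hand side of \eqref{eq:upper} is at most
\[
\frac\Delta3+12\kappa\sqrt{\lambda\Delta}\le\frac\Delta3+0.12\,\Delta<0.46\,\Delta,
\]
which is a contradiction. Hence $\rho_2>\Delta/12\ge\kappa/(1200\lambda)$, and \eqref{eq:goal} follows.

\subsection{Proof of Theorem \ref{th:lower} and its corollaries}

Let $\rho_0=c/\log^3(1/p)\le1$. Since $F$ is continuous and $F(0)=0$, Theorem \ref{th:twotimes} provides $t\le\tau$ with $F(t)\ge cp^2/\log^8(1/p)$ and $\rho(t)\ge\rho_0$. Let $\phi$ attain $\rho(t)$, and take $q'=q^\epsilon$ with $\epsilon=\rho_0\varepsilon_n/16$. By Proposition \ref{prop:perturb},
\begin{equation}\label{eq:sep}
F^\epsilon(t)-F(t)\ge F(t)\rho_0^2\,\varepsilon_n/32\ge2b(p)\varepsilon_n .
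\end{equation}
Let $\mathbb Q$ and $\mathbb Q'$ be the laws of the whole study under $q$ and $q'$. By the chain rule,
\[
\KL(\mathbb Q\,\|\,\mathbb Q')\le n\max_x\KL(\P_x\,\|\,\P^\epsilon_x)\le\frac{\log(1/\gamma)}{256}.
\]
If an event $E$ satisfies $\mathbb Q'(E)\le\gamma$, the data processing inequality gives $\mathbb Q(E)\log(1/\gamma)-\log2\le\KL(\mathbb Q\,\|\,\mathbb Q')$. Hence
\begin{equation}\label{eq:test}
\mathbb Q(E)\le\frac13+\frac1{256}<\frac38 .
\end{equation}

For (i), suppose that the claim fails under $q'$. By \eqref{eq:sep}, the event $E=\{|\widehat F(t)-F(t)|<b(p)\varepsilon_n\}$ then has $\mathbb Q'(E)\le\gamma$. By \eqref{eq:test}, the claim holds under $q$. For (ii), let $E$ be the event that the band at time $t$ contains $F(t)$ and has width less than $2b(p)\varepsilon_n$. On $E$ it misses $F^\epsilon(t)$, so \eqref{eq:test} applies. Under $q$, the width at $t$ is thus less than $2b(p)\varepsilon_n$ with probability at most $3/8+\gamma\le1/2$.

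\paragraph{Corollary \ref{cor:KM}.}
Let $N$ be the number of individuals used by the landmark estimator. Given $N$, their residual lifetimes are i.i.d.\ with distribution function $F$, by the strong Markov property. By \cite{Mas90}, the uniform error exceeds $u$ with conditional probability at most $2e^{-2Nu^2}$. Moreover $\P(N<ng/2)\le e^{-ng/8}$. This proves (i) when $ng\ge8\log(2/\gamma)$, and otherwise the bound is trivial for $C$ large enough.

For (ii), let $G_c$ be the censoring distribution function. By \cite{Bit99}, the Kaplan--Meier estimator satisfies $\P(\sqrt n\,\|(1-G_c)(\widehat F-F)\|_\infty>u)\le2.5\,e^{-2u^2+C'u}$ with an absolute constant $C'$. We apply this to $T\wedge(\tau+1)$ and note that $1-G_c\ge g$ on $[0,\tau]$.

\paragraph{Corollary \ref{cor:common}.}
With common rate $\lambda_0$, apply the construction above to $q(x,y)=\lambda_0P(x,y)$, $y\ne x$. For $x\in B$, extend $\phi$ by
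\[
\phi(x,x)=-\frac1{P(x,x)}\sum_{y\ne x}P(x,y)\phi(x,y).
\]
Since $P(x,x)\ge1/2$, we have $|\phi(x,x)|\le1$ and, by the Cauchy--Schwarz inequality, $P(x,x)\phi(x,x)^2\le\sum_{y\ne x}P(x,y)\phi(x,y)^2$. Thus $P(x,y)(1+\epsilon\phi(x,y))$ is a transition matrix which induces $q'$. Recording the self-transitions at most doubles the bound on the divergence, and \eqref{eq:test} still holds with $1/128$ in place of $1/256$.

\subsection{Proof of Proposition \ref{prop:cure}}

Let $k(x)=\E_xe^{-uT}\in[0,1]$ and $\phi(x,y)=k(y)-k(x)$, so that $q\phi=uk\ge0$ on $B$. Then $q\phi^2(x)\le\sum_yq(x,y)(k(y)^2-k(x)^2)$. Dynkin's formula gives $\E_x(U^\phi)^2\le\E_xk(X_\zeta)^2\le1$, and hence $\phi\in\mathcal S$. On $\{T<\infty\}$,
\[
U^\phi=1-k(o)-u\int_0^Tk(X_s)\,ds\ge1-k(o)-uT,
\]
which proves the first inequality. Letting $u\to0$ gives the cure rate. Finally, let $S=1-F(2t)$. We have $1-e^{-uT}\ge u(T\wedge2t)-2u^2t^2$ and
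\[
\E[T\wedge2t]-\E[T\mid T\le t]\ge\E[T\wedge2t]-\E[T\wedge t]\ge tS .
\]
The supremum is therefore at least $\sup_{u>0}(utS-2u^2t^2)=S^2/8$.

\subsection{Proof of Theorem \ref{th:kernel}}

Let $N$ be the number of individuals used by $\widetilde F_{n,z}$. Given $N$, their hitting times are i.i.d., with a distribution function within $h^\alpha$ of $F_z$ on $[0,\tau]$. By \cite{Mas90}, the conditional risk is at most $h^\alpha+2/\sqrt{N+1}$, also when $N=0$. As $N$ is binomial with success probability at least $gv_df_-h^d$, we have $\E[1/(N+1)]\le1/(ngv_df_-h^d)$. The upper bound follows.

For the lower bound, take $t$, $\rho_0$ and $\phi$ as in the proof of Theorem \ref{th:lower}, and let $r=(1+nv_df_+)^{-1/(2\alpha+d)}\le1$. We compare the constant family $q_{z'}=q$ with
\[
q_{z'}=q^{\epsilon(z')},\qquad\epsilon(z')=\frac{\rho_0}{16}\big(r^\alpha-\|z'-z\|^\alpha\big)_+ .
\]
Both belong to $\mathcal H(q)$, by the third claim of Proposition \ref{prop:perturb}. As in \eqref{eq:sep}, their values of $F_z(t)$ differ by at least $2b(p)r^\alpha$. The divergence between the laws of the uncensored samples is at most $nv_df_+r^{d+2\alpha}/256\le1/256$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence any estimator errs by at least $b(p)r^\alpha$ with probability at least $1/4$ under one of the two families.

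\subsection{Proof of Proposition \ref{prop:address}}

Let $t_0=2^{m+1}$ and $\Lambda=3mt_0$. Every non-terminal state has total rate $\Lambda$. A \emph{corridor} is a sequence of states traversed in a fixed order. There are states $x_j,y_j$ for $j=1,\dots,m$, with $o=x_1$.

From $x_j$, with equal probabilities, the chain goes to $y_j$ either directly ($\xi_j=-1$) or through a corridor of $2^{j+1}\Lambda$ states ($\xi_j=1$). From $y_j$, it goes either to $x_{j+1}$, or to $A$ through a corridor of $\Lambda(t_0-\sum_{i\le j}2^i)$ states. The latter probabilities are chosen so that the last index $I$ visited satisfies $\P(I\ge j)=(m-j+1)^2/m^2$.

The total number of jumps is
\[
2I+\Lambda\Big(t_0+\sum_{j\le I}\xi_j2^j\Big)\le3\Lambda t_0 .
\]
The sum $\sum_{j\le I}\xi_j2^j$ has the sign of $\xi_I$ and modulus at least $2$, while $2I/\Lambda\le1$. Given the sequence of states, the mean of $T$ thus lies at distance at least $1$ from $t_0$, on the side indicated by $\xi_I$, and its variance is at most $3t_0/\Lambda=1/m$. Let $E=\{\xi_I=-1\}$, which has probability $1/2$. By Chebyshev's inequality, $E$ and $\{T\le t_0\}$ differ with probability at most $1/m$. Hence $|F(t_0)-1/2|\le1/m$. For the median $t$, the events $E$ and $\{T\le t\}$ therefore differ with probability at most $2/m$.

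Let $\phi$ be real, with values $\phi_j^\pm$ on the two edges leaving $x_j$. Under $q^\epsilon$, the index $I$ is still independent of the coins. As the coins are fair at $\epsilon=0$, a change in the law of $I$ has no first-order effect on $\P^\epsilon(E)$, and
\[
\E[U^\phi;E]=\frac14\sum_j\P(I=j)(\phi_j^--\phi_j^+),\qquad\E(U^\phi)^2\ge\frac14\sum_j\P(I\ge j)(\phi_j^--\phi_j^+)^2 .
\]
Since $\P(I=j)^2\le4\P(I\ge j)/m^2$, the Cauchy--Schwarz inequality gives $\E[U^\phi;E]^2\le\E(U^\phi)^2/m$. Consequently
\[
|\E[U^\phi;T\le t]|\le\frac{1+\sqrt2}{\sqrt m}\,\sqrt{\E(U^\phi)^2}.
\]
Both claims follow, from the definition of $\rho$ and from \eqref{eq:CR}.

\end{document}
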